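\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,mathtools,esint}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb R^{d\times N}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bB}{\mathbf B}
\newcommand{\de}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Deep hierarchies of structured deformations]{The energy of infinitely deep hierarchies of structured deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The recursive relaxation of hierarchical structured deformations is studied as the number of levels tends to infinity, with no convexity assumption on the initial bulk energy. Each level is shown to remove a fixed fraction, depending only on the dimensions, of the remaining non-convexity. As a consequence, hierarchies with countably many levels, or with a continuum of them, have an additive energy in which the disarrangements contribute the length of a path of matrices. If the levels eventually coincide, the recursion stops exactly after finitely many steps, provided that the setting is planar or the surface density is a multiple of the jump amplitude. A non-convex example, solved at every stage, shows that in general the decay is no faster than geometric.
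\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A model of a material with internal structure must decide how many length scales to resolve, and one would like to know how the predicted energy depends on that decision. The structured deformations of Del Piero and Owen \cite{DPO} resolve one scale below the macroscopic one. They are pairs $(g,G)$, where $g$ is the macroscopic deformation, $G$ records the smooth submacroscopic changes, and $\nabla g-G$ records the slips and separations, or \emph{disarrangements}. Choksi and Fonseca \cite{CF} gave such a pair an energy by relaxing
\begin{equation}\label{E}
E(u)=\int_\Omega W(x,\nabla u)\de x+\int_{\Omega\cap S_u}\psi(x,[u],\nu_u)\de\cH^{N-1}
\end{equation}
along sequences with $u_j\to g$ and $\nabla u_j\rightharpoonup G$. The result has a bulk density $H(x,\nabla g,G)$ and a surface density $h(x,[g],\nu_g)$; see \cite{BMMOZ} for the dependence on $x$.

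Deseri and Owen \cite{DO} allowed $L$ submacroscopic levels, described by a tuple $(g,G_1,\dots,G_L)$ in which $G_L$ belongs to the finest level. Barroso, Matias, Morandotti, Owen, and Zappale \cite{BMMOZ} assigned to it an energy $E_1(g,G_1,\dots,G_L)$ by applying the Choksi--Fonseca cell formula $L$ times, freezing one more matrix each time. They proved that this recursion can be continued indefinitely. They also solved it for convex $W$ and $\psi=|\lambda\cdot\nu|$, where the bulk density is a sum with one term per level. For non-convex $W$ the density is given by $L$ nested cell problems, and all the levels may interact.

Later work has provided integral representations for a fixed number of levels by the global method \cite{BMZ}, and has treated a second energy, obtained by relaxing all levels together \cite{BMMOZ2}. To our knowledge, the following question has not been considered.
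\begin{quote}
\emph{How far up the hierarchy does the non-convexity of $W$ propagate, and what becomes of $E_1$ as $L\to\infty$?}
\end{quote}

Let $\Phi$ be the subadditive envelope of $\psi$, see \eqref{Phi}, and put $G_0\coloneqq\nabla g$. Our main results, obtained under the hypotheses of \cite{BMMOZ}, are the following.
\begin{itemize}
\item[(i)] If only the first $m$ cell problems are solved, and each remaining level is charged $\Phi(G_{\ell-1}-G_\ell)$, the error in the density is at most $\theta^m(W-W^{**})(G_L)$. Here $\theta<1$ depends only on the dimensions, and not on $W$, $\psi$, $L$, or the fields (Theorem~\ref{thm_decay}).
\item[(ii)] For an infinite hierarchy with bounded energies and $G_\ell\to G_\infty$ in $L^p$, the bulk part of $E_1$ converges to
\[
\int_\Omega\Big(H(x,G_\infty,G_\infty)+\sum_{\ell=1}^\infty\Phi(x,G_{\ell-1}-G_\ell)\Big)\de x .
\]
For a continuum of levels, the sum becomes a length (Theorem~\ref{thm_limit}). Thus the additive form found in the convex example of \cite{BMMOZ} holds at infinite depth for every admissible energy.
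\item[(iii)] If the frozen matrices are eventually constant, the recursion becomes exactly additive after finitely many steps. This is proved for every $\psi$ when $d=N=2$, and in all dimensions when $\psi$ is a multiple of $|\lambda|$ (Theorem~\ref{thm_finite}).
\item[(iv)] There are a planar energy and a convergent sequence of frozen matrices for which the error in (i) can be computed exactly and has order $25^{-m}$ (Theorem~\ref{thm_example}). So the decay in (i) cannot be improved to a faster than geometric one, and ``eventually constant'' in (iii) cannot be weakened to ``convergent''.
\end{itemize}

The paper is organized as follows. Section~\ref{sec_prel} recalls the recursion and rewrites it as a product of operators acting on quasiconvex functions. Section~\ref{sec_main} contains the four results, in the order above. Section~\ref{sec_out} lists the questions that remain open.

\subsection{Notation}
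\begin{itemize}
\item $\Omega\subset\R^N$ is bounded, open, and connected, deformations take values in $\R^d$, and $n\coloneqq dN$;
\item $Q=(-\frac12,\frac12)^N$, and $Q_\nu$ is a rotated copy of $Q$ with two faces normal to $\nu\in\mathbb S^{N-1}$;
\item for $u\in SBV$, $Du=\nabla u\,\mathcal L^N+D^su$, where $D^su$ has density $[u]\otimes\nu_u$ with respect to $\cH^{N-1}$ on the jump set $S_u$;
\item $|A|$ is the Euclidean norm of a matrix, $\|A\|_*$ is the sum of its singular values, and $a_A(y)\coloneqq Ay$;
\item $f^{**}$ is the convex envelope of $f$ in the matrix variable; for standard facts on convex and quasiconvex functions and their envelopes we refer to \cite{Dac};
\item $C$ denotes a positive constant whose value may vary.
\end{itemize}

\section{Preliminaries on the recursive relaxation}\label{sec_prel}

This section fixes the hypotheses and puts the cell formula in a form that is convenient to iterate.

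\subsection{Definition of the energy}
Throughout, $p>1$ and $(W,\psi)$ belongs to the class $\mathcal{ED}(p)$ of \cite[Definition~2.5]{BMMOZ}. That is, $W\colon\Omega\times\M\to[0,\infty)$ and $\psi\colon\Omega\times\R^d\times\mathbb S^{N-1}\to[0,\infty)$ are continuous, and
\begin{enumerate}
\item $c_W|A|^p-1/c_W\le W(x,A)\le C(1+|A|^p)$, with $c_W>0$;
\item $|W(x,A)-W(x,A')|\le C|A-A'|(1+|A|^{p-1}+|A'|^{p-1})$;
\item $c_\psi|\lambda|\le\psi(x,\lambda,\nu)=\psi(x,-\lambda,-\nu)\le C|\lambda|$, with $c_\psi>0$, and $\psi$ is positively $1$-homogeneous and subadditive in $\lambda$;
\item $W(x,A)/(1+|A|^p)$ and $\psi(x,\lambda,\nu)/|\lambda|$ have a modulus of continuity in $x$ that is independent of the other variables.
\end{enumerate}

Let $\mathcal C(A,B)$ be the set of $u\in SBV(Q;\R^d)$ with $u=a_A$ on $\partial Q$, $\nabla u\in L^p$, and $\int_Q\nabla u=B$. Write $\bB_k=(B_k,\dots,B_1)$. Starting from $W_0=W$ and $\psi_0=\psi$, the recursion of \cite[Section~3.2]{BMMOZ} is
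\begin{multline}\label{rec}
W_k(x,A,\bB_k)=\inf_{u\in\mathcal C(A,B_k)}\Big\{\int_QW_{k-1}(x,\nabla u(y),\bB_{k-1})\de y\\
+\int_{Q\cap S_u}\psi_{k-1}(x,[u],\nu_u)\de\cH^{N-1}\Big\}.
\end{multline}
The density $\psi_k(x,\lambda,\nu)$ is the infimum of the surface integral over those $u\in SBV(Q_\nu;\R^d)$ with $\nabla u=0$ and boundary values $\lambda1_{\{y\cdot\nu\ge0\}}$. In particular $H=W_1$ and $h=\psi_1$. For $g\in SBV(\Omega;\R^d)$ and $G_1,\dots,G_L\in L^p(\Omega;\M)$,
\[
E_1(g,G_1,\dots,G_L)=\int_\Omega W_L(x,\nabla g,G_1,\dots,G_L)\de x+\int_{\Omega\cap S_g}\psi_L(x,[g],\nu_g)\de\cH^{N-1}.
\]
The two sets of indices run in opposite directions: $B_j$ stands for $G_{L+1-j}(x)$. By \cite[Theorems~2.10 and~3.4]{BMMOZ}, $H$ is continuous and $E_1$ is well defined.

The subadditive envelope of $\psi$ is
\begin{equation}\label{Phi}
\Phi(x,M)\coloneqq\inf\Big\{\sum_i\psi(x,\lambda_i,\nu_i):\ \sum_i\lambda_i\otimes\nu_i=M\Big\},
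\end{equation}
the sums being finite. It is continuous, it is convex and positively $1$-homogeneous in $M$, and $c_\psi|M|\le\Phi(x,M)\le C|M|$. \v Silhav\'y \cite[Theorem~2.3]{Sil} proved that $\psi_1(x,\lambda,\nu)=\Phi(x,\lambda\otimes\nu)$. Since $\psi_1$ has the same envelope as $\psi$, it follows that $\psi_k=h$ for all $k\ge1$.

The point $x$ is only a parameter in \eqref{rec}. We omit it except when integrating over $\Omega$.

\begin{lemma}\label{lem_dec}
Every $M\in\M$ is a sum of $n$ matrices $X_1,\dots,X_n$ of rank at most one such that $\Phi(\sum_it_iX_i)=\sum_it_i\Phi(X_i)$ for all $(t_1,\dots,t_n)\in[0,1]^n$.
\end{lemma}
\begin{proof}
We may assume that $\Phi(M)=1$. The function $\Phi$ is the gauge of the convex hull of the compact set $S=\{\lambda\otimes\nu:\psi(\lambda,\nu)=1\}$, so $M$ lies on the boundary of this hull. By Carath\'eodory's theorem in a supporting hyperplane, $M$ is a convex combination of $n$ points of $S$. The terms $X_i$ of this combination satisfy
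\[
1=\Phi(M)\le\Phi\Big(\sum_it_iX_i\Big)+\sum_i(1-t_i)\Phi(X_i)\le\sum_i\Phi(X_i)\le1,
\]
so equality holds throughout.
\end{proof}

\subsection{The one-step operator}

\begin{definition}
For $B\in\M$ and continuous $f\colon\M\to\R$ with $|f|\le C(1+|\cdot|^p)$, let
\begin{equation}\label{T}
T_Bf(A)\coloneqq\inf\int_Q\big(f(G)+\Phi(A+\nabla\varphi-G)\big)\de y,
\end{equation}
where $\varphi\in C_c^\infty(Q;\R^d)$ and $G\in L^p(Q;\M)$ with $\int_QG=B$. For $0\le\rho\le1$, let $\cQ_\rho$ be the class of quasiconvex functions $f\colon\M\to\R$ such that
\[
f(A)-f(A')\le\rho\,\Phi(A-A')\qquad\text{for all }A,A'.
\]
We write $\cQ\coloneqq\cQ_1$.
\end{definition}

The infimum does not change if $\varphi$ is allowed to be Lipschitz and $Q$-periodic. To see this, extend $G$ periodically, pass to $(\varphi(j\,\cdot)/j,G(j\,\cdot))$, cut off the first function in a boundary layer of width $1/j$, and mollify it. The operator $T_B$ preserves order, and $T_B(f+\Lambda)=T_Bf+\Lambda(B)$ for affine $\Lambda$.

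\begin{lemma}\label{lem_T}
\emph{(a)} If $f$ is bounded below, then $T_Bf\in\cQ$ and
\begin{equation}\label{sandwich}
f^{**}(B)+\Phi(A-B)\le T_Bf(A)\le f(B)+\Phi(A-B).
\end{equation}
\emph{(b)} If $f\in\cQ_\rho$, then $T_Bf(A)\ge f(A)+(1-\rho)\Phi(A-B)$ and $T_Bf(B)=f(B)$.
\end{lemma}
\begin{proof}
The field $M\coloneqq A+\nabla\varphi-G$ has mean $A-B$. Jensen's inequality gives the lower bound in \eqref{sandwich}, and the pair $(0,B)$ gives the upper bound. Using the same pair for $A$ and $A'$ gives $T_Bf(A)\le T_Bf(A')+\Phi(A-A')$.

For quasiconvexity, it is enough to consider a piecewise affine $\zeta$, with finitely many pieces, vanishing on $\partial Q$. Exhaust each piece, on which $A+\nabla\zeta=A_i$ say, by disjoint cubes. In each cube place a rescaled copy of an almost optimal pair for $T_Bf(A_i)$. Adding $\zeta$ to the resulting test function gives a competitor for $T_Bf(A)$. Hence $T_Bf(A)\le\int_QT_Bf(A+\nabla\zeta)$.

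For (b), integrate $f(G)+\Phi(M)\ge f(A+\nabla\varphi)+(1-\rho)\Phi(M)$, and use the pair $(0,B)$ when $A=B$.
\end{proof}

The next statement is a variant of the known fact that jumps can be traded for a penalty on $\nabla g-G$. See \cite{Sil} for $W=0$, and \cite{KKMZ} for a related result with linear growth.

\begin{proposition}\label{prop_T}
For every $k\ge1$, $W_k(\cdot,\bB_k)=T_{B_k}\cdots T_{B_1}W$.
\end{proposition}
\begin{proof}
Let $f=W_{k-1}(\cdot,\bB_{k-1})$. By induction, $f$ is continuous and $0\le f\le C(1+|\cdot|^p)$. Recall that $\Phi(\lambda\otimes\nu)\le\psi_{k-1}(\lambda,\nu)\le\psi(\lambda,\nu)$.

Given $u\in\mathcal C(A,B_k)$, extend $w=u-a_A$ by zero. For $0<r<1$, put $w_r(y)=rw(y/r)$ and $\varphi_r=\varrho_r*w_r$, where $\varrho_r$ is a mollifier of radius less than $(1-r)/2$. Then $\varphi_r\in C_c^\infty(Q;\R^d)$ and $\nabla\varphi_r=\varrho_r*\nabla w_r+\varrho_r*D^sw_r$. The first term tends to $\nabla u-A$ in $L^1(Q)$ as $r\to1$. For the second, Jensen's inequality gives
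\[
\int_Q\Phi(\varrho_r*D^sw_r)\de y\le\int_{Q\cap S_u}\Phi([u]\otimes\nu_u)\de\cH^{N-1}.
\]
Testing \eqref{T} with $(\varphi_r,\nabla u)$ shows that $T_{B_k}f(A)\le W_k(A,\bB_k)$.

Conversely, let $(\varphi,G)$ be admissible in \eqref{T} and let $M=A+\nabla\varphi-G$. After an arbitrarily small change of $G$ in $L^p$ that preserves its mean, $M$ is constant on each of finitely many disjoint closed cubes in $Q$ and vanishes elsewhere. On each cube, choose an almost optimal decomposition $M=\sum_i\lambda_i\otimes\nu_i$ in \eqref{Phi} and put
\[
z_j(y)=\sum_i\lambda_i\Big(\frac{\lfloor j\,y\cdot\nu_i\rfloor}{j}-y\cdot\nu_i\Big).
\]
Set $z_j=0$ outside the cubes. Then $u_j=a_A+\varphi+z_j$ belongs to $\mathcal C(A,B_k)$ and $\nabla u_j=G$. The jumps on the faces of the cubes are $O(1/j)$. By subadditivity, the upper limit of the surface energy in each cube is at most its volume times $\sum_i\psi(\lambda_i,\nu_i)$. This proves the opposite inequality.
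\end{proof}

\section{Deep hierarchies of structured deformations}\label{sec_main}

Given matrices $B_1,B_2,\dots$, we write $f_0=W$ and $f_k=W_k(\cdot,\bB_k)=T_{B_k}f_{k-1}$. By Lemma~\ref{lem_T},
\begin{equation}\label{match}
f_k\in\cQ\qquad\text{and}\qquad f_{k+1}(B_{k+1})=f_k(B_{k+1})\qquad\text{for }k\ge1 .
\end{equation}
We first prove the decay estimate and deduce the energy of infinite hierarchies. We then treat exact termination and the example.

\subsection{Geometric decoupling of the levels}
Set
\[
\theta\coloneqq1-(n+1)^{-n},\qquad \omega(B)\coloneqq H(B,B)-W^{**}(B).
\]
By \eqref{sandwich}, $0\le\omega\le W-W^{**}$. The same inequality shows that the non-convexity of $f_{k-1}$ bounds the distance of $f_k$ from the cone $f_k(B_k)+\Phi(\cdot-B_k)$. The key point is that this distance in turn bounds the non-convexity of $f_k$, with a factor smaller than one.

\begin{proposition}\label{prop_contr}
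Let $f\in\cQ$ and $B\in\M$, and suppose that $f(B)+\Phi(A-B)-f(A)\le\delta$ for all $A$. Then $f-f^{**}\le\theta\delta$ on $\M$.
\end{proposition}
\begin{proof}
We may assume that $B=0$ and $f(0)=0$. Then $e\coloneqq\Phi-f$ satisfies $0\le e\le\delta$. Decompose a matrix $A$ as in Lemma~\ref{lem_dec}. Since $f$ is rank-one convex, the non-negative function $(t_1,\dots,t_n)\mapsto e(\sum_it_iX_i)$ is concave in each variable on $[0,1]^n$. Lowering the variables from $1$ to $t$, one at a time, gives
\begin{equation}\label{doubling}
e(tA)\ge t^ne(A)\qquad\text{for }0\le t\le1 .
\end{equation}
Let $M=\sum_{i=0}^n\mu_iA_i$ be a convex combination, labelled so that $\mu_0\ge1/(n+1)$. Since $f\in\cQ$, \eqref{doubling} yields
\[
f(M)\le f(\mu_0A_0)+\sum_{i=1}^n\mu_i\Phi(A_i)\le\sum_{i=0}^n\mu_i\Phi(A_i)-\mu_0^ne(A_0).
\]
Therefore
\[
f(M)-\sum_{i=0}^n\mu_if(A_i)\le(\mu_0-\mu_0^n)e(A_0)+\sum_{i=1}^n\mu_ie(A_i)\le(1-\mu_0^n)\delta\le\theta\delta .
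\]
By Carath\'eodory's theorem, $f^{**}(M)$ is the infimum of $\sum_i\mu_if(A_i)$ over such combinations.
\end{proof}

\begin{theorem}[Decoupling theorem]\label{thm_decay}
Let $1\le m\le k$ and $B_1,\dots,B_{k+1}\in\M$. Then, for all $A$,
\begin{align}
0&\le f_m(B_m)+\Phi(A-B_m)-f_m(A)\le\theta^{m-1}\omega(B_1),\label{cone}\\
0&\le f_m(A)-f_m^{**}(A)\le\theta^m\omega(B_1).\label{nonconv}
\end{align}
Moreover, the error
\[
R_{m,k}\coloneqq W_m(B_{m+1},\bB_m)+\sum_{j=m+1}^k\Phi(B_{j+1}-B_j)-W_k(B_{k+1},\bB_k)
\]
satisfies $0\le R_{m,k}\le\theta^m\omega(B_1)$.
\end{theorem}
\begin{proof}
The middle term in \eqref{cone} is non-negative because $f_m\in\cQ$. By \eqref{sandwich}, it is at most $f_m(B_m)-f_{m-1}^{**}(B_m)$. This number equals $\omega(B_1)$ if $m=1$. By \eqref{match}, it equals $(f_{m-1}-f_{m-1}^{**})(B_m)$ if $m\ge2$. Hence \eqref{cone} and \eqref{nonconv} follow by induction from Proposition~\ref{prop_contr}.

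The left-hand side of \eqref{sandwich} is convex in $A$. So, for $j\ge1$,
\begin{equation}\label{steps}
\begin{split}
f_j(B_{j+1})&\le f_{j-1}(B_j)+\Phi(B_{j+1}-B_j),\\
f_j^{**}(B_{j+1})&\ge f_{j-1}^{**}(B_j)+\Phi(B_{j+1}-B_j).
\end{split}
\end{equation}
Summing over $j=m+1,\dots,k$ gives
\begin{equation}\label{Rbound}
0\le R_{m,k}\le(f_m-f_m^{**})(B_{m+1}),
\end{equation}
and \eqref{nonconv} concludes the proof.
\end{proof}

\subsection{Hierarchies with infinitely many levels}
Adding a finer level changes $B_1$ and restarts the whole recursion. The uniformity of Theorem~\ref{thm_decay} in the matrices is what allows us to pass to the limit. Put
\begin{align*}
D(G,G')&\coloneqq\int_\Omega\Phi(x,G-G')\de x,\\
J(g,G)&\coloneqq\int_\Omega H(x,G,G)\de x+\int_{\Omega\cap S_g}h(x,[g],\nu_g)\de\cH^{N-1}.
\end{align*}
The function $D$ satisfies the triangle inequality and is comparable to the $L^1$ distance.

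\begin{theorem}[Energy of infinite hierarchies]\label{thm_limit}
Let $g\in SBV(\Omega;\R^d)$ and $G_0=\nabla g$.

\emph{(a)} Let $\{G_\ell\}_{\ell\ge1}\subset L^p(\Omega;\M)$. The energies $E_1(g,G_1,\dots,G_L)$ are bounded in $L$ if and only if $\sup_{\ell\ge1}\|G_\ell\|_{L^p}$ and $\sum_\ell\|G_{\ell-1}-G_\ell\|_{L^1}$ are finite. In that case $G_\ell$ has a limit $G_\infty$ in $L^1$. If the convergence also holds in $L^p$, then
\[
\lim_{L\to\infty}E_1(g,G_1,\dots,G_L)=J(g,G_\infty)+\sum_{\ell=1}^\infty D(G_{\ell-1},G_\ell).
\]

\emph{(b)} Let $G\colon[0,1]\to L^1(\Omega;\M)$ be continuous, with $G(0)=\nabla g$ and $G(t)\in L^p$ for $t>0$. As the mesh of the partition $0=t_0<\dots<t_L=1$ tends to zero,
\[
E_1(g,G(t_1),\dots,G(t_L))\to J(g,G(1))+\operatorname{Length}(G),
\]
where $\operatorname{Length}(G)\in[0,\infty]$ is the supremum of $\sum_\ell D(G(t_{\ell-1}),G(t_\ell))$ over all partitions.
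\end{theorem}
\begin{proof}
By \eqref{match},
\[
W_m(B_{m+1},\bB_m)-H(B_1,B_1)=\sum_{j=1}^m\big(f_j(B_{j+1})-f_j(B_j)\big).
\]
The $j$th term lies between $-\Phi(B_j-B_{j+1})$ and $\Phi(B_{j+1}-B_j)$. Hence
\begin{multline}\label{pointwise}
0\le H(B_1,B_1)+\sum_{j=1}^k\Phi(B_{j+1}-B_j)-W_k(B_{k+1},\bB_k)\\
\le C\sum_{j=1}^m|B_{j+1}-B_j|+R_{m,k}.
\end{multline}
Take $k=L$ and $B_j=G_{L+1-j}(x)$, apply Theorem~\ref{thm_decay}, and integrate. For every hierarchy and every $1\le m\le L$,
\begin{multline}\label{integrated}
0\le J(g,G_L)+\sum_{\ell=1}^LD(G_{\ell-1},G_\ell)-E_1(g,G_1,\dots,G_L)\\
\le C\sum_{\ell=L-m+1}^L\|G_{\ell-1}-G_\ell\|_{L^1}+C\theta^m\int_\Omega(1+|G_L|^p)\de x,
\end{multline}
where $C$ depends only on $W$ and $\psi$. Summing the second line of \eqref{steps} from $j=1$ also gives
\[
E_1(g,G_1,\dots,G_L)\ge\int_\Omega\Big(c_W|G_L|^p-\frac1{c_W}\Big)\de x+\sum_{\ell=1}^LD(G_{\ell-1},G_\ell).
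\]
These bounds prove the equivalence in (a).

In both (a) and (b), the sum on the right of \eqref{integrated} tends to zero for fixed $m$, and the last integral stays bounded. Letting $m\to\infty$ afterwards, we see that the middle expression in \eqref{integrated} tends to zero. In (a), $J(g,G_L)\to J(g,G_\infty)$, because $H$ is continuous and $0\le H(x,B,B)\le C(1+|B|^p)$. In (b), the polygonal sums of a continuous path converge to its length as the mesh tends to zero.
\end{proof}

\subsection{Exact termination}
When $B_k=B_{k-1}$, a level without net disarrangements has been inserted. By \eqref{cone}, repeated insertion of such levels drives the density to a cone. We now show that, in two cases, the cone is reached in finitely many steps.

We need to lower the Lipschitz constant of a quasiconvex function without changing its value at the origin. The proof uses a Lipschitz truncation on a level set of the maximal function, performed by mollification so that the total variation barely increases. For related truncations, see \cite{Mul,BDG}.

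\begin{lemma}\label{lem_loc}
Let $f\in\cQ$ satisfy $f(0)=0$ and $f(X)<\Phi(X)$ for every rank-one $X$ with $|X|=1$. Then there are $\rho<1$, $\delta>0$, and $F\in\cQ_\rho$ such that $F(0)=0$ and $F\le\max\{f,\Phi-\delta\}$.
\end{lemma}
\begin{proof}
\emph{Step 1: definition of $F$.} By compactness and Lipschitz continuity, there are $\rho_0\in(0,1)$ and $r>0$ such that $f(A+X)-f(A)\le\rho_0\Phi(X)$ whenever $|A|\le r$ and $X$ is a unit rank-one matrix. If $f$ is differentiable at such an $A$, rank-one convexity gives $\nabla f(A)\cdot X\le\rho_0\Phi(X)$. By Lemma~\ref{lem_dec}, this inequality extends to all matrices $X$. Thus
\begin{equation}\label{localLip}
f(A)-f(A')\le\rho_0\Phi(A-A')\qquad\text{for }|A|,|A'|\le r .
\end{equation}
Fix $\rho_0<\rho_1<\rho<1$. For $0<\delta\le(1-\rho)c_\psi r$, put
\[
\gamma(Y)\coloneqq\inf_Z\big\{\max\{f(Z),\Phi(Z)-\delta\}+\rho\,\Phi(Y-Z)\big\}.
\]
We have
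\begin{equation}\label{gamma}
\gamma(Y)\ge\rho\,\Phi(Y)-\delta\quad\text{for all }Y,\qquad \gamma(Y)\ge f(Y)\quad\text{for }|Y|\le r .
\end{equation}
The first bound follows from subadditivity. For the second, use \eqref{localLip} if $|Z|\le r$. If $|Z|>r$, the expression being minimized is at least $\rho\Phi(Y)+(1-\rho)\Phi(Z)-\delta\ge\rho\Phi(Y)\ge f(Y)$. In particular $\gamma(0)=0$.

Let $F(A)=\inf_\varphi\int_Q\gamma(A+\nabla\varphi)$ be the quasiconvex envelope of $\gamma$. Then $F\in\cQ_\rho$ and $F\le\gamma\le\max\{f,\Phi-\delta\}$. It remains to prove that, for small $\delta$, $\int\gamma(\nabla\varphi)\ge0$ for every $\varphi\in C_c^\infty(\R^N;\R^d)$.

\emph{Step 2: truncation.} Let $s\in(0,\frac12)$, to be chosen, and let $b=\frac r2(s/2)^N$. Let $U$ be the union of all open balls on which the mean of $|\nabla\varphi|$ exceeds $b$. This set is open and bounded, and $|\nabla\varphi|\le b\le r$ outside it. Vitali's covering lemma gives
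\begin{equation}\label{vitali}
|U|\le\frac{5^N}{b\,c_\psi}\int_U\Phi(\nabla\varphi)\de y .
\end{equation}
Put $\sigma(y)=\operatorname{dist}(y,\R^N\setminus U)$, $P_z(y)=y+s\sigma(y)z$, and
\[
v(y)\coloneqq\fint_{|z|<1}\varphi(P_z(y))\de z .
\]
The function $v$ is Lipschitz and has compact support. It equals $\varphi$ outside $U$, so $\nabla v=\nabla\varphi$ almost everywhere there. For almost every $y\in U$,
\[
\nabla v(y)=\fint_{|z|<1}\nabla\varphi(P_z(y))\,\big(I+s\,z\otimes\nabla\sigma(y)\big)\de z .
\]
The ball with centre $y$ and radius $2\sigma(y)$ is not contained in $U$, so the mean of $|\nabla\varphi|$ on it is at most $b$. Hence $|\nabla v|\le2(2/s)^Nb=r$.

Each $P_z$ is bi-Lipschitz, maps $U$ into $U$, and has Jacobian at least $1-s$. Jensen's inequality and a change of variables give
\[
\int_U\Phi(\nabla v)\de y\le\frac{1+Cs}{1-s}\int_U\Phi(\nabla\varphi)\de y,
\]
where $C$ depends only on $\Phi$. Choose $s$ so that the factor is at most $\rho_1/\rho_0$. Then take $\delta$ so small that also $5^N\delta\le(\rho-\rho_1)bc_\psi$. These choices do not depend on $\varphi$. By \eqref{gamma}, \eqref{vitali}, \eqref{localLip}, and the quasiconvexity of $f$,
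\begin{align*}
\int_{\R^N}\gamma(\nabla\varphi)&\ge\int_{\R^N\setminus U}f(\nabla v)+\rho_1\int_U\Phi(\nabla\varphi)\\
&\ge\int_{\R^N\setminus U}f(\nabla v)+\rho_0\int_U\Phi(\nabla v)\ge\int_{\R^N}f(\nabla v)\ge0 .\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Finite termination]\label{thm_finite}
Fix $x\in\Omega$. Suppose that $d=N=2$, or that $\psi(x,\lambda,\nu)=\kappa|\lambda|$ for some $\kappa>0$. Let $B_k=B$ for all $k\ge k_0$, where $k_0\ge1$. Then there is $m\ge k_0$ such that
\[
W_k(A,\bB_k)=W_{k_0}(B,\bB_{k_0})+\Phi(A-B)\qquad\text{for all }k\ge m\text{ and all }A .
\]
In particular, for each $B$ one has $W_k(\cdot,B,\dots,B)=H(B,B)+\Phi(\cdot-B)$ for all large $k$.
\end{theorem}
\begin{proof}
Put $f=f_{k_0}(B+\cdot)-f_{k_0}(B)$ and $T=T_0$. By Lemma~\ref{lem_T} and \eqref{cone}, the functions $T^jf$ belong to $\cQ$, vanish at $0$, increase with $j$, and satisfy
\begin{equation}\label{iter}
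\max\{f,\Phi-\delta_j\}\le T^jf\le\Phi,\qquad\text{with }\delta_j\to0 .
\end{equation}
We must show that $T^jf=\Phi$ for some $j$.

\emph{Step 1: a sufficient condition.} It is enough to find $j$, $\rho\in(0,1)$, and $F\in\cQ_\rho$ with $F(0)=0$ and $T^jf\ge F$.

Indeed, write $F=\rho F_1$ with $F_1\in\cQ$, and choose $c>0$ such that $c\,\Phi(-A)\le\Phi(A)$ for all $A$. Since $-F_1(A)\le\Phi(-A)$, we have $\Phi\ge-c'F_1$ for every $c'\in[0,c]$. For $0\le t\le\rho$, Lemma~\ref{lem_T}(b) then gives
\[
T(tF_1)\ge tF_1+(1-\rho)\Phi\ge\big(t-c(1-\rho)\big)^+F_1 .
\]
So $T^{j'}f\ge0$ for some $j'$, and $T^{j'+1}f\ge T0=\Phi$.

\emph{Step 2: saturated directions.} If $f$ satisfies the hypothesis of Lemma~\ref{lem_loc}, then \eqref{iter} and Step~1 finish the proof. Otherwise $f(X)=\Phi(X)$ for some unit rank-one $X$. The function $t\mapsto t\Phi(X)-f(tX)$ is concave and non-negative on $[0,\infty)$ and vanishes at $t=1$, so it vanishes identically.

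We now remove the direction $X$, using an idea of Kirchheim and Kristensen \cite{KK}. Put
\[
\hat f(A)\coloneqq\lim_{t\to\infty}\big(f(A+tX)-t\Phi(X)\big).
\]
For $t\ge0$, the expression in parentheses is non-increasing in $t$ and at least $-\Phi(-A)$. Consequently
\begin{equation}\label{hat}
\hat f\in\cQ,\quad\hat f\le f,\quad\hat f(0)=0,\quad\hat f(A+tX)=\hat f(A)+t\Phi(X)\quad(t\in\R).
\end{equation}

\emph{Step 3: the case $d=N=2$.} If $\operatorname{cof}X\cdot Y\ne0$, then $\det(Y+tX)=0$ for some $t$. By rank-one convexity and \eqref{hat}, $\hat f$ is convex on every line with direction $Y$. Such directions are dense, so $\hat f$ is convex. Hence $f^{**}(0)=0$, and \eqref{sandwich} gives $Tf=\Phi$.

\emph{Step 4: the case $\psi=\kappa|\lambda|$.} We may take $\kappa=1$, so that $\Phi=\|\cdot\|_*$. The classes $\cQ_\rho$ are invariant under orthogonal changes of bases in $\R^d$ and $\R^N$. Choose bases in which $X=e_1\otimes e_1$, and let $Y^\flat$ be $Y$ with its first row and column deleted. A matrix $Z$ with operator norm at most $1$ and $Z_{11}=1$ is block diagonal, so by duality
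\[
\lim_{t\to\infty}\big(\|Y+tX\|_*-t\big)=Y_{11}+\|Y^\flat\|_* .
\]
By \eqref{hat}, $\hat f(A+Y)-\hat f(A)\le\|Y+tX\|_*-t$ for every $t$. Letting $t\to\infty$, we obtain
\[
\hat f(A)=A_{11}+f^\flat(A^\flat),
\]
where $f^\flat(0)=0$ and $f^\flat$ is $1$-Lipschitz for $\|\cdot\|_*$. Testing the quasiconvexity of $\hat f$ with periodic functions independent of $y_1$ shows that $f^\flat$ is quasiconvex. So $f^\flat$ belongs to the class $\cQ$ on $(d-1)\times(N-1)$ matrices.

If $f^\flat$ fails the hypothesis of Lemma~\ref{lem_loc}, we repeat this reduction. After at most $\min\{d,N\}$ rounds, and keeping the same notation, we reach
\[
f(A)\ge\Lambda(A)+f^\flat(A^\flat).
\]
Here $\Lambda$ is linear, $A^\flat$ is a block of $A$ in suitable orthonormal bases, and either the block is empty or $f^\flat$ satisfies the hypothesis of Lemma~\ref{lem_loc}. If the block is empty, then $Tf\ge T\Lambda=\Phi$.

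Otherwise, note that composition with $A\mapsto A^\flat$ preserves each class $\cQ_\rho$, by Fubini's theorem and $\|A^\flat\|_*\le\|A\|_*$. Since $T$ is unaffected by adding $\Lambda$, Lemma~\ref{lem_T}(b) gives $Tf(A)\ge f^\flat(A^\flat)$. Together with \eqref{iter},
\[
T^jf(A)\ge\max\{f^\flat(A^\flat),\|A^\flat\|_*-\delta_j\}\qquad\text{for }j\ge1 .
\]
Lemma~\ref{lem_loc}, applied to $f^\flat$, now provides the function required in Step~1.
\end{proof}

\begin{remark}
Let $m=m(x,B_1)$ be the integer given by Theorem~\ref{thm_finite} for the constant sequence $B_1$. For $f\in\cQ$, adding a constant to $G$ in \eqref{T} gives $|T_Bf-T_{B'}f|\le C|B-B'|$. Also, $T_B$ does not increase uniform distances. So, for arbitrary $B_2,\dots,B_m$, the function $f_m$ is within $C\sum_{j\le m}|B_j-B_1|$ of a convex function. By \eqref{Rbound}, the right-hand side of \eqref{pointwise} is then at most $Cm\sum_{j\le m}|B_{j+1}-B_j|$. For a Lipschitz path of matrices sampled at equally spaced points, $W_L$ therefore differs from the additive expression by $O(1/L)$. For general $\psi$, Theorem~\ref{thm_decay} gives $O(\log L/L)$.
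\end{remark}

\subsection{An explicit example}
Let $d=N=2$ and $\psi(\lambda,\nu)=(|\lambda_1|+|\lambda_2|)(|\nu_1|+|\nu_2|)$, so that $\Phi(A)=\sum_{i,j}|A_{ij}|$. Put
\[
\Delta(A)\coloneqq\Phi(A)-\tr A,\qquad\tau(t)\coloneqq\min\{t^+,1\},\qquad\chi(A)\coloneqq\tau(A_{11})\tau(A_{22}).
\]
The function $\Delta$ is non-negative and sublinear, and it vanishes exactly on the non-negative diagonal matrices. The function $\chi$ serves as a truncated determinant.

The next lemma belongs to a known family of planar inequalities of Kakeya type, which rest on the fact that transversal curves meet at most once; see \cite{DPP} and the references there. We prove the version we need, in which $\chi(A)$ has coefficient exactly one.

\begin{lemma}\label{lem_det}
There is $C_0>0$ such that, for all $A\in\R^{2\times2}$, $\varphi\in C_c^\infty(Q;\R^2)$, and $G\in L^1(Q;\R^{2\times2})$, with $M=A+\nabla\varphi-G$,
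\[
\int_Q\chi(G)\de y\le\chi(A)+C_0\int_Q\big(\Delta(G)+\Delta(M)\big)\de y .
\]
\end{lemma}
\begin{proof}
Let $v=a_A+\varphi$. We have $\chi(G)\le\chi(\nabla v)+\Delta(M)$ and $\Delta(\nabla v)\le\Delta(G)+\Delta(M)$. So it suffices to prove
\begin{equation}\label{detv}
\int_Q\chi(\nabla v)\de y\le\chi(A)+C\int_Q\Delta(\nabla v)\de y .
\end{equation}
The distance from $A$ to $\diag(A_{11}^+,A_{22}^+)$ is at most $\Delta(A)\le\int_Q\Delta(\nabla v)$, and $\chi$ and $\Delta$ are Lipschitz. We may therefore assume that $A=\diag(\alpha_1,\alpha_2)$ with $\alpha_i\ge0$, and by continuity that $\alpha_i>0$. If $\alpha_1\ge1$, then
\[
\int_Q\chi(\nabla v)\le\min\Big\{1,\int_Q(\partial_2v_2)^+\Big\}\le\tau(\alpha_2)+\int_Q\Delta(\nabla v),
\]
which is \eqref{detv}. The case $\alpha_2\ge1$ is symmetric. In the remaining case, $\chi(A)=\alpha_1\alpha_2$.

Let $t$ be a regular value of $v_1$ with $|t|<\alpha_1/2$. The level set $\{v_1=t\}\cap\overline Q$ consists of closed curves and of one arc $\Gamma_t$, which joins the bottom of $Q$ to its top. Let $\Sigma_1$ be the set of $y\in Q$ that lie on such an arc $\Gamma_t$ and satisfy
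\[
|y_2'-y_2|\ge\tfrac34|y'-y|\qquad\text{for all }y'\in\Gamma_t .
\]
The arcs depend continuously on $t$ and their interiors fill an open set, in which $\Sigma_1$ is relatively closed. So $\Sigma_1$ is a Borel set.

Parametrize $\Gamma_t$ from bottom to top by arclength, as $s\mapsto y(s)$, and let $\beta=1-\dot y_2\ge0$. Then $\int\beta\de s=\cH^1(\Gamma_t)-1$. If $y(s)\in Q\setminus\Sigma_1$, the mean of $\beta$ exceeds $\frac14$ on some interval with endpoint $s$. By the one-dimensional maximal inequality, such $s$ form a set of measure at most $8\int\beta\de s$. Hence
\[
\cH^1(\{v_1=t\}\setminus\Sigma_1)\le8\big(\cH^1(\{v_1=t\})-1\big).
\]
For $|t|>\alpha_1/2$ we use the trivial bound $8\cH^1(\{v_1=t\})$. Sard's theorem and the coarea formula give
\[
\int_{Q\setminus\Sigma_1}|\nabla v_1|\le8\Big(\int_Q|\nabla v_1|-\alpha_1\Big)=8\int_Q\big(|\nabla v_1|-\partial_1v_1\big).
\]
Define $\Sigma_2$ from $v_2$ in the same way, with the coordinates exchanged, and let $\Sigma=\Sigma_1\cap\Sigma_2$. Since $\chi(\nabla v)\le|\nabla v_i|$ for $i=1,2$, we obtain
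\[
\int_{Q\setminus\Sigma}\chi(\nabla v)\le8\int_Q\Delta(\nabla v).
\]

If $y,y'\in\Sigma$ and $v(y)=v(y')$, the two points lie on the same two arcs. Then $|y-y'|^2\ge\frac98|y-y'|^2$, so $y=y'$. Thus $v$ maps $\Sigma$ injectively into a rectangle of area $\alpha_1\alpha_2$, and the area formula gives $\int_\Sigma|\det\nabla v|\le\alpha_1\alpha_2$. Finally, for every matrix $Y$,
\[
\chi(Y)\le|\det Y|+\min\{1,|Y_{12}Y_{21}|\}\le|\det Y|+\Delta(Y).
\]
Integrating this over $\Sigma$ completes the proof of \eqref{detv}.
\end{proof}

Let $\eps=1/(2C_0+2)$ and
\begin{equation}\label{Wex}
W(A)\coloneqq\Phi(A)-\eps\chi(A)+\big((|A|-1)^+\big)^p .
\end{equation}
Since $\chi$ is Lipschitz and $0\le\chi\le\Phi$, the pair $(W,\psi)$ belongs to $\mathcal{ED}(p)$. Set $b_0=0$ and $b_k=5^{-k}$ for $k\ge1$. Define
\[
B_k\coloneqq(b_0+\dots+b_k)I,\qquad c_0\coloneqq0,\qquad c_{k+1}\coloneqq c_k+2b_{k+1}-\eps(b_{k+1}^2+2b_kb_{k+1}).
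\]

\begin{theorem}[A recursion that never terminates]\label{thm_example}
For every $k\ge0$ and $0\le\xi,\eta\le2b_{k+1}$,
\begin{equation}\label{exact}
W_k\big(B_k+\diag(\xi,\eta),\bB_k\big)=c_k+(1-\eps b_k)(\xi+\eta)-\eps\,\xi\eta .
\end{equation}
In particular, no $W_k(\cdot,\bB_k)$ is convex, and
\[
R_{m,k}=11\,\eps\sum_{j=m+1}^k25^{-j-1}\qquad\text{for }1\le m\le k .
\]
\end{theorem}
\begin{proof}
We prove by induction both \eqref{exact} and the global bound
\begin{equation}\label{global}
f_k(B_k+A)\ge c_k+\tr A+\tfrac12\Delta(A)-\eps\big(\chi(A+b_kI)-b_k^2\big)\qquad\text{for all }A .
\end{equation}
The right-hand sides of \eqref{exact} and \eqref{global} agree when $A=\diag(\xi,\eta)$ is in the stated range. For $k=0$, both claims follow from \eqref{Wex}.

Assume them for $k$, and write $b=b_{k+1}$. By \eqref{T}, $f_{k+1}(B_{k+1}+A)$ is the infimum of
\begin{equation}\label{cell}
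\int_Q\big(f_k(B_k+G)+\Phi(M)\big)\de y,\qquad M=A+bI+\nabla\varphi-G,\quad\int_QG=bI .
\end{equation}

\emph{Lower bound.} From $\tau(t+b_k)\le\tau(t)+b_k$ we get
\[
\chi(G+b_kI)-b_k^2\le\chi(G)+b_k\tr G+\Delta(G).
\]
Since $\int_QM=A$, \eqref{global} shows that \eqref{cell} is at least
\[
c_k+2b(1-\eps b_k)+\tr A+\int_Q\Big(\big(\tfrac12-\eps\big)\Delta(G)+\Delta(M)-\eps\chi(G)\Big)\de y .
\]
By Lemma~\ref{lem_det}, the choice of $\eps$, and Jensen's inequality, the last integral is at least $\frac12\Delta(A)-\eps\chi(A+bI)$. As $c_k+2b(1-\eps b_k)=c_{k+1}+\eps b^2$, this is \eqref{global} for $k+1$.

\emph{Upper bound.} Let $A=\diag(\xi,\eta)$ with $0\le\xi,\eta\le2b/5$. Choose intervals $S_1,S_2\subset(-\frac12,\frac12)$ of lengths $(b+\xi)/(2b)$ and $(b+\eta)/(2b)$. There is a periodic Lipschitz function $\varphi=(\varphi_1(y_1),\varphi_2(y_2))$ such that
\[
Y\coloneqq A+bI+\nabla\varphi=2b\diag\big(1_{S_1}(y_1),1_{S_2}(y_2)\big).
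\]
The set $\{Y=\diag(2b,0)\}$ has measure $(b+\xi)(b-\eta)/(4b^2)$, which is at least $\xi/(2b)$ in our range. Choose a subset of it of measure $\xi/(2b)$. In the same way, choose a subset of $\{Y=\diag(0,2b)\}$ of measure $\eta/(2b)$. Let $G=0$ on these two subsets and $G=Y$ elsewhere. Then
\[
\int_QG=bI,\qquad\int_Q\Phi(M)=\xi+\eta,\qquad\int_QG_{11}G_{22}=(b+\xi)(b+\eta).
\]
The values of $G$ are diagonal with entries in $\{0,2b\}$, so \eqref{exact} applies to them. The value of \eqref{cell} is therefore
\[
c_k+2b(1-\eps b_k)-\eps(b+\xi)(b+\eta)+\xi+\eta=c_{k+1}+(1-\eps b)(\xi+\eta)-\eps\xi\eta .
\]
Together with the lower bound, this proves \eqref{exact} for $k+1$.

Finally, taking $\xi=\eta=b_{k+1}$ in \eqref{exact} gives $W_k(B_{k+1},\bB_k)=c_{k+1}$. Since $\Phi(B_{j+1}-B_j)=2b_{j+1}$, we find $R_{m,k}=\eps\sum_{j=m+1}^k(b_{j+1}^2+2b_jb_{j+1})$, which is the stated value.
\end{proof}

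\section{Conclusions and outlook}\label{sec_out}

In the recursive model of \cite{BMMOZ}, the coupling caused by a non-convex bulk energy is concentrated at the finest levels. Given a tolerance relative to $W-W^{**}$, the number of cell problems that must be solved depends only on that tolerance and on the dimensions. At infinite depth, the disarrangements enter only through a length, and $W$ enters only through $B\mapsto H(x,B,B)$. This last function need not be convex: in the example, $H(B_1,B_1)=c_1$ exceeds the mean of $W(0)$ and $W(2B_1)$.

Three questions remain open. First, we have not determined the best value of $\theta$. For $d=N=2$, the optimal geometric rate lies between $1/25$ and $624/625$. Second, Theorem~\ref{thm_finite} does not cover general surface densities outside the planar case. The reduction in its Step~2 then leads to degenerate norms, to which the truncation in Lemma~\ref{lem_loc} does not apply. Third, our estimates use the freezing of the matrices $B_k$, and they do not identify the infinite-depth limit of the simultaneous relaxation studied in \cite{BMMOZ2}.

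\end{document}
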